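# A Three-Halves Law For Certainty-Equivalence Control of Uncertain Buffer Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a buffer network whose leak rates are unknown elements of finite sets and satisfy a local coupling condition. Let $\gamma_0$ be the optimal $\ell_2$ gain of its slowest candidate model. We prove that the distributed least-squares controller of Renganathan, Rantzer and Kjellqvist has gain at most $3\gamma_0^{3/2}$ on every graph, and that this exponent is exact in the worst case. On a family of two-node networks, the same exponent is forced on every deterministic supervisor that switches among the candidates' $\mathcal H_\infty$ laws and eventually identifies each excited node whose own disturbance has stopped. We then allow arbitrary deterministic controllers, and ask that an undisturbed node deviate at most $\tau$ times from the $\mathcal H_\infty$ law in hindsight. For bounded degrees and bounded ratios between a node's candidate rates, the best worst-case gain is of order $\gamma_0+\gamma_0^{3/2}/\sqrt\tau$, and a distributed controller attains it.

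## 1 Introduction

Networks of leaky buffers that share only their control inputs have a simple $\mathcal H_\infty$ optimal controller. Under a local coupling condition, each node divides its content by its leak rate, and material flows along the differences of these quotients [3]. For unknown leak rates, Renganathan, Rantzer and Kjellqvist [1, 2] proposed inserting local least-squares estimates into this law. They showed that the gain is at least $\gamma_0$, the optimal gain of the slowest candidate, and stated an upper bound through a cubic inequality. They left open how soon the adaptive law coincides with the optimal law in hindsight, and conjectured that a disturbance can keep a node guessing forever.

The cubic inequality does not bound the network gain in general, because it can admit values below $\gamma_0$ (see the Appendix). The matrix inequalities of [4], on which it rests, range over all candidate plants, and here there are exponentially many. Recent explicit solutions of minimax adaptive problems concern other classes, such as single-input systems [5] and the peak gain of scalar systems [6]. Supervisory switching has stability theorems [7] and finite-time guarantees [8], and information-theoretic limits on adaptation time are known under stochastic noise [9]. To our knowledge, none of these results determines the gain of the controller in [1], or the gain that must be sacrificed to approach the hindsight law quickly.

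*Contributions:* We work in the setting of [1], with deterministic controllers.

1. The least-squares controller has gain at most $3\gamma_0^{3/2}$, whatever the graph and the candidate sets (Theorem 3). On two nodes, a bounded disturbance can make it switch at every step and force a gain of at least $\gamma_0^{3/2}/30$ (Proposition 1). This proves the conjecture of [1].
2. Changing the estimator does not improve the exponent. On a two-node family, every consistent supervisor (Definition 1) has gain at least $\gamma_0^{3/2}/300$ (Theorem 1).
3. On every graph of maximum degree $\mathbf d$ and for every $\tau$, there are networks on which coincidence time $\tau$ (Definition 2) forces a gain of at least $\gamma_0^{3/2}/(500\sqrt{\mathbf d\tau})$, even for centralised controllers (Theorem 2). A distributed controller matches the resulting trade-off up to constants when the degrees and the ratios between a node's candidate rates are bounded (Theorem 4).

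Several ideas are borrowed. Disturbances that imitate another model were used against minimax adaptive controllers in [10]. Our Lyapunov function is a graph analogue of the $H^{-1}$ norm behind the duality estimate of Pierre and Schmitt [11], whose time-discrete versions are studied in [12]. We also use the "be the leader" inequality [13] and the classical argument for slowly varying systems [14].

The problem is stated in §2, and the lower and upper bounds are proved in §3. The example that settles the conjecture is in §4, and §5 concludes.

## Notations

For a vector $v$, $|v|$ is the entrywise absolute value, $\|v\|$ is the Euclidean norm, and $\|v\|_P^2=v^\top Pv$. Inequalities between vectors are entrywise, and $\preceq$ is the semidefinite order. The all-ones vector is $\mathbf 1$.

## 2 Problem Formulation

### 2.1 Network Model

Take a simple undirected graph with $N$ nodes, degrees $d_i\ge1$, maximum degree $\mathbf d$ and incidence matrix $\mathcal I$. For $b>0$ let $B=b\mathcal I$, and write

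$$L=BB^\top=Q-W,\qquad Q=b^2\operatorname{diag}(d_i),$$

where $W$ is $b^2$ times the adjacency matrix. The dynamics are

$$x(t+1)=(I-D)x(t)+Bu(t)+w(t),\qquad x(0)=0. \tag{1}$$

Here $D=\operatorname{diag}(\delta_i)$ contains the leak rates, which are $\delta_i=1-a_i$ in the notation of [1]. As in [1], the input on an edge is the difference of two node actions. We write the action of node $i$ as $-by_i$, so that

$$u=-B^\top y,\qquad Bu=-Ly,\qquad \|u\|^2=y^\top Ly.$$

The following assumption, taken from [1], holds throughout.

**Assumption 1.** Each $\delta_i$ lies in a known finite set $\mathbf D_i\subset(0,1)$, and all combinations are possible. Every $\delta\in\mathbf D_i$ satisfies $2b^2d_i<\delta(1-\delta)$.

Let $\epsilon_i=\min\mathbf D_i$ and $D_0=\operatorname{diag}(\epsilon_i)$. Let $\mathcal D$ be the set of diagonal matrices whose $i$th entry lies in $[\epsilon_i,\max\mathbf D_i]$. Since $\delta(1-\delta)$ is concave and $-Q\preceq W\preceq Q$,

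$$0\preceq Q\pm W\preceq 2Q\preceq G-G^2\qquad\text{for all }G\in\mathcal D. \tag{2}$$

### 2.2 The Optimal Controller in Hindsight

When $D$ is known, the law $y_i=x_i/\delta_i$ is $\mathcal H_\infty$ optimal and has gain $\lambda_{\min}(D^2+L)^{-1/2}$ [3, Theorem 1]. The largest of these gains is

$$\gamma_0=\lambda_{\min}(D_0^2+L)^{-1/2},$$

which is the lower bound of [1, Lemma 2]. With $\sigma=1/\gamma_0$, (2) gives

$$\sigma^2I\preceq D_0^2+L\preceq D_0\preceq I. \tag{3}$$

### 2.3 Gain, Consistency and Coincidence Time

A *policy* $\pi$ determines $y(t)$ from $x(0),\dots,x(t)$. It is deterministic, but may be nonlinear, time-varying and centralised. Its gain $\gamma(\pi)$ is the least $\gamma$ such that

$$\sum_{t=0}^T\big(\|x(t)\|^2+\|u(t)\|^2\big)\le\gamma^2\sum_{t=0}^T\|w(t)\|^2$$

for all candidate plants, all $w$ and all $T$. This is the network-level criterion used in Lemma 2 and in the proof of Theorem 2 of [1].

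We formalise agreement with the hindsight law in two ways. Both are required for every candidate plant, every node $i$ and every disturbance, bounded or not.

**Definition 1.** A *supervisor* is a policy of the form $y_i(t)=x_i(t)/g_i(t)$ with $g_i(t)\in\mathbf D_i$. It is *consistent* if $g_i(t)=\delta_i$ for all large $t$ whenever $w_i(t)=0$ for all large $t$ and $\sum_t x_i(t)^2=\infty$.

**Definition 2.** A policy has *coincidence time* at most $\tau\in\{1,2,\dots\}$ if every time interval on which $w_i=0$ contains at most $\tau$ instants with $y_i(t)\ne x_i(t)/\delta_i$.

**Problem 1.** Determine, in terms of $\gamma_0$, the gain that can be guaranteed by a consistent supervisor, and by a policy with coincidence time at most $\tau$.

## 3 Adaptive Controllers With Matching Lower & Upper $\ell_2$ Gain Bounds

### 3.1 Two design strategies

From its own state and its neighbours' actions, node $i$ learns at time $t+1$ the $i$th entry of the *observed loss*

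$$\ell(t)=x(t)-x(t+1)-Ly(t)=Dx(t)-w(t). \tag{4}$$

Both policies below use $y=G_t^{-1}x$ with $G_t=\operatorname{diag}(g_i(t))$. Ties are broken by any fixed rule.

The *least-squares policy* $\pi_{\rm LS}$ of [1] takes

$$g_i(t)\in\operatorname*{argmin}_{\delta\in\mathbf D_i}R_i(t,\delta),\qquad R_i(t,\delta)=\sum_{s<t}\big(\ell_i(s)-\delta x_i(s)\big)^2 .$$

It is consistent: in the situation of Definition 1, $R_i(t,\delta_i)$ stays bounded while the other residuals diverge. Adding hysteresis or a dwell time preserves this property.

The *ramp policy* $\pi_\tau$ starts from $g_i(0)=\epsilon_i$. If $x_i(t)=0$, it leaves $g_i$ unchanged. Otherwise it finds the candidate nearest to $\ell_i(t)/x_i(t)$. It obtains $g_i(t+1)$ by moving $g_i(t)$ towards that candidate by $(\max\mathbf D_i-\epsilon_i)/\tau$, stopping if the candidate is reached.

The coincidence time of $\pi_\tau$ is at most $\tau$. Indeed, no deviation occurs when $x_i=0$. On an undisturbed interval, $g_i=\delta_i$ after the first $\tau$ instants with $x_i\neq0$.

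### 3.2 Lower bounds for $\ell_2$ gain

Since policies are deterministic, a disturbance defined by feedback is an ordinary sequence. Moreover, the plant $D$ with disturbance $w$ produces the same states and actions as the plant $D'$ with disturbance $w+(D'-D)x$.

In the first example, a node is led to use a low feedback gain while it fills up. Consistency then obliges it to switch to a high gain.

**Theorem 1.** *Take two nodes joined by an edge, with $0<b\le1/100$, $\mathbf D_1=\{4b^2,b\}$ and $\mathbf D_2=\{b,2b\}$. Then $1/b\le\gamma_0\le2/b$, and every consistent supervisor satisfies*

$$\gamma(\pi)\ge\gamma_0^{3/2}/300.$$

*Proof.* Every candidate lies in $[4b^2,1/4]$, so Assumption 1 holds. The smallest eigenvalue of

$$D_0^2+L=b^2\begin{bmatrix}1+16b^2&-1\\-1&2\end{bmatrix}$$

lies in $[b^2/4,b^2]$, which gives the bounds on $\gamma_0$.

Let the true rates be $(4b^2,b)$ and put $h_t=(1+b)^t$. Choose $w_2$ so that $x_2(t)=h_t$ for all $t\ge1$. For a time $T_0$ to be fixed, let

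$$w_1(t)=-(b-4b^2)x_1(t)\quad(t<T_0),\qquad w_1(t)=0\quad(t\ge T_0).$$

Then $x_1(1)=0$ and, for $t\ge1$,

$$x_1(t+1)=\Big(1-\lambda_t-\frac{b^2}{g_1(t)}\Big)x_1(t)+\frac{b^2}{g_2(t)}h_t,\qquad\lambda_t\in\{b,4b^2\}.$$

The first coefficient lies in $[0,1-b]$ and the second in $[b/2,b]$. Hence $0\le x_1(t)\le h_t$ and $x_1(t+1)\ge bh_t/2$. In particular $\sum_t x_1(t)^2=\infty$.

Put $\varrho_t=x_1(t)/h_t$. At any $t\ge1$ with $g_1(t)=b$,

$$\varrho_{t+1}\ge\frac{(1-2b)\varrho_t+b/2}{1+b},\qquad\|w(t)\|^2\le10b^2h_t^2. \tag{5}$$

The second bound holds because $|w_1|\le bh_t$ and $w_2=2bh_t+b^2h_t/g_2-bx_1\in[0,3bh_t]$. The affine map in (5) is an increasing contraction with fixed point $1/6$.

First take $T_0=\infty$. The data are then those of the plant $(b,b)$ with node 1 undisturbed. By consistency, $g_1(t)=b$ from some time $t_0\ge1$ onwards, so $\liminf\varrho_t\ge1/6$. We can therefore fix a finite $T_0\ge t_0$ with

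$$\varrho_{T_0}\ge\tfrac17,\qquad\sum_{t<t_0}\|w(t)\|^2\le bh_{T_0}^2 .$$

This choice leaves the trajectory unchanged up to time $T_0$. Consistency for the true plant now gives a first time $T>T_0$ with $g_1(T)=4b^2$. Inequalities (5) hold for $t_0\le t<T$. Thus $\varrho_T\ge1/7$ and, using $\sum_{t<T}h_t^2\le h_T^2/(2b)$,

$$\sum_{t<T}\|w(t)\|^2\le6bh_T^2 .$$

At time $T$,

$$\|u(T)\|=b\Big|\frac{x_1(T)}{4b^2}-\frac{h_T}{g_2(T)}\Big|\ge\Big(\frac1{28b}-1\Big)h_T\ge\frac{h_T}{40b}.$$

Resetting $w(T)$ to zero gives $\gamma(\pi)^2\ge1/(9600b^3)\ge\gamma_0^3/76800$. ∎

The next bound places no restriction on the form of the policy.

**Theorem 2.** *Fix any graph without isolated nodes, an integer $\tau\ge1$ and $0<\epsilon\le1/8$. Let $\mathbf D_i=\{\epsilon,2\epsilon\}$ for all $i$, and let $b^2=\epsilon/(4\mathbf d\tau)$. Then $\gamma_0=1/\epsilon$, and every policy with coincidence time at most $\tau$ satisfies*

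$$\gamma(\pi)\ge\max\Big\{\gamma_0,\ \frac{\gamma_0^{3/2}}{500\sqrt{\mathbf d\tau}}\Big\}.$$

*Proof.* Assumption 1 holds since $2b^2d_i\le\epsilon/2$, and $\gamma_0=1/\epsilon$ since $L\mathbf 1=0$. Let the true plant be $D=\epsilon I$. The quantity $s=\mathbf 1^\top x/\sqrt N$ satisfies $|s|\le\|x\|$ and

$$s(t+1)=(1-\epsilon)s(t)+\mathbf 1^\top w(t)/\sqrt N .$$

Taking $w\equiv\mathbf 1$ shows that $\gamma(\pi)\ge1/\epsilon$. This proves the theorem if $96\tau\epsilon>1$, so assume $96\tau\epsilon\le1$.

*The disturbance.* Apply $w=\epsilon\mathbf 1$ for $t<t_0=\lceil1/\epsilon\rceil$. This uses energy at most $2N\epsilon$ and gives $s(t_0)>\sqrt N/2$.

Choose a spanning tree in each component, and colour the nodes red and blue so that each tree edge has one end of each colour. From $t_0$ onwards, divide time into cycles of $8\tau$ steps. In the first half of a cycle, set $w_i=-\epsilon x_i$ at red nodes and $w_i=0$ at blue nodes. In the second half, exchange the colours. During each half, the data are those of an undisturbed candidate with rate $2\epsilon$ on one colour and $\epsilon$ on the other.

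*The control effort in one cycle.* Let $U_e$ be the sum of $u_e(t)^2$ over the cycle, and put $U_i=\sum_{e\ni i}U_e$ and $U=\sum_eU_e$. Let $X_i=\max|x_i|$ and $O_i=\max x_i-\min x_i$, both taken over the cycle. By (1) and the Cauchy–Schwarz inequality,

$$O_i\le16\tau\epsilon X_i+b\sqrt{8\tau\mathbf dU_i}\le X_i/6+\sqrt{2\epsilon U_i}. \tag{6}$$

Take a tree edge $e=\{i,j\}$ with $i$ red. Apply Definition 2 to the candidate imitated in the first half. That half contains at least $2\tau$ instants at which both $y_i=x_i/(2\epsilon)$ and $y_j=x_j/\epsilon$. At one of them $u_e^2\le U_e/(2\tau)$, and therefore

$$|x_i-2x_j|=\frac{2\epsilon}{b}|u_e|\le\rho:=\sqrt{8\mathbf d\epsilon U_e}.$$

Likewise $|2x_i-x_j|\le\rho$ at some instant of the second half. So throughout the cycle,

$$|x_i-2x_j|\le\rho+O_i+2O_j,\qquad|2x_i-x_j|\le\rho+2O_i+O_j .$$

Since $3x_i=2(2x_i-x_j)-(x_i-2x_j)$, we get $3X_i\le3\rho+5O_i+4O_j$. Adding the symmetric inequality gives $X_i+X_j\le2\rho+3(O_i+O_j)$. With (6), this yields

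$$X_i+X_j\le\sqrt{2\epsilon}\,\big(8\sqrt{\mathbf dU_e}+6\sqrt{U_i}+6\sqrt{U_j}\big).$$

Hence $X_i^2+X_j^2\le272\epsilon(\mathbf dU_e+U_i+U_j)$. Every node lies on at least one and at most $\mathbf d$ tree edges, and $\sum_iU_i=2U$. Summing over tree edges gives $\sum_iX_i^2\le816\,\mathbf d\epsilon U$, and so

$$\sum_{\text{cycle}}\|x(t)\|^2\le6528\,\mathbf d\tau\epsilon\,U. \tag{7}$$

*The size of the state.* For $t\ge t_0$ we have $|s(t+1)-s(t)|\le2\epsilon\|x(t)\|$, so

$$s(t)^2-s(t+1)^2\le4\epsilon\|x(t)\|^2 .$$

If $\sum_{t\ge t_0}\|x(t)\|^2$ is finite, then $s(t)\to0$, and the sum is at least $s(t_0)^2/(4\epsilon)>N/(16\epsilon)$. Whether or not it is finite, its partial sum $X$ over some finite number of cycles is at least $N/(16\epsilon)$.

The disturbance energy up to that time is at most $2N\epsilon+\epsilon^2X\le33\epsilon^2X$. By (7), the control energy is at least $X/(6528\,\mathbf d\tau\epsilon)$. The claim follows because $33\cdot6528<500^2$. ∎

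### 3.3 Upper bounds for $\ell_2$ gain

The next lemma allows the gains to switch at every step and independently at every node. It requires only that a node use a low feedback gain just after a correspondingly large leak has acted there.

**Lemma 1.** *Let $\kappa\ge1$, and let $F_t,G_t\in\mathcal D$ satisfy $G_{t+1}\preceq\kappa F_t$ for all $t\ge0$. If $x(0)=0$ and*

$$x(t+1)=(I-F_t)x(t)-LG_t^{-1}x(t)+v(t),$$

*then for every $T$,*

$$\sum_{t=0}^T\|x(t)\|^2_{G_t^{-1}}\le9\sqrt\kappa\,\gamma_0^3\sum_{t=0}^T\|v(t)\|^2 .$$

*Proof.* Put $\beta=\sigma/(5\sqrt\kappa)\le1/5$ and $r=1/(1+\beta)$. Let $\xi_t=|x(t)|$ and $\eta_t=G_t^{-1}\xi_t$. At a fixed node, write $f_t,g_t,\epsilon,q$ for the entries of $F_t,G_t,D_0,Q$. Define the weights

$$\omega_0=1,\qquad\omega_{t+1}=1+\min\{f_t-\epsilon,\beta\},$$

and let $m_t$ be $\xi_t$ with each entry multiplied by its node's weight $\omega_t$. The weights carry part of the leak from one step over to the next.

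*An entrywise inequality.* Let $p=q/g_t$. By (2), $2p\le1-g_t\le1-\epsilon$. We claim that

$$\omega_{t+1}|1-f_t-p|\le1-\epsilon-(1-\beta)p.$$

If $1-f_t\ge p$, this follows from $\omega_{t+1}(1-f_t)\le1-\epsilon$ and $\omega_{t+1}\ge1$. Otherwise the left side is at most $(1+\beta)p$, and the claim follows from $2p\le1-\epsilon$. Taking absolute values in the dynamics now gives

$$m_{t+1}\le(I-D_0)\xi_t-\big(L-\beta(Q+W)\big)\eta_t+r^{-1}|v(t)|. \tag{8}$$

Next we show that, for $t\ge1$,

$$(r\omega_t-1+\epsilon)g_t\ge(9\epsilon^2-\sigma^2)/10. \tag{9}$$

If $\omega_t=1+\beta$, the left side is $\epsilon g_t\ge\epsilon^2$. Otherwise $r\omega_t\ge\omega_t-\beta=1+f_{t-1}-\epsilon-\beta$, so the left side is at least $f_{t-1}g_t-\beta g_t$. Then (9) follows from $f_{t-1}g_t\ge\epsilon^2$ and

$$\beta g_t\le\frac{\sigma^2+g_t^2/\kappa}{10}\le\frac{\sigma^2+f_{t-1}g_t}{10}.$$

Combining (8) and (9), and using $\xi_0=0$ when $t=0$, we obtain

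$$0\le m_{t+1}\le rm_t-H\eta_t+r^{-1}|v(t)|, \tag{10}$$

where

$$H=L-\beta(Q+W)+\tfrac1{10}(9D_0^2-\sigma^2I).$$

*A monotone Lyapunov function.* By (2),

$$0\preceq\beta(Q+W)\preceq\tfrac\sigma5D_0\preceq\tfrac1{10}(D_0^2+\sigma^2I).$$

Together with (3), this gives

$$\tfrac35\sigma^2I\preceq L+\tfrac45D_0^2-\tfrac15\sigma^2I\preceq H\preceq L+D_0^2\preceq G_t\preceq I .$$

The off-diagonal entries of $H$ are nonpositive. Hence $I-H$ is entrywise nonnegative, and so is $H^{-1}=\sum_{n\ge0}(I-H)^n$. The function $V(z)=z^\top H^{-1}z$ therefore satisfies $V(z)\le V(z')$ whenever $0\le z\le z'$.

*Dissipation.* Let $S_t=\xi_t^\top\eta_t=\|x(t)\|^2_{G_t^{-1}}$. Since $m_t\ge\xi_t$ and $H\preceq G_t$,

$$V(rm_t-H\eta_t)=r^2V(m_t)-2r\,m_t^\top\eta_t+\eta_t^\top H\eta_t\le r^2V(m_t)-(2r-1)S_t .$$

Apply monotonicity to (10), and use $V(z+z')\le V(z)/r^2+V(z')/(1-r^2)$. This gives

$$r^2\big(V(m_{t+1})-V(m_t)\big)\le-(2r-1)S_t+\frac{5\|v(t)\|^2}{3\sigma^2(1-r^2)} .$$

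For $\beta\le1/5$,

$$(2r-1)(1-r^2)=\frac{\beta(1-\beta)(2+\beta)}{(1+\beta)^3}\ge\beta .$$

Summing over $t$, with $m_0=0$, proves the lemma with the constant $5/(3\sigma^2\beta)=\tfrac{25}3\sqrt\kappa\,\gamma_0^3$. ∎

**Theorem 3.** *On every network satisfying Assumption 1,*

$$\gamma(\pi_{\rm LS})\le3\gamma_0^{3/2}\qquad\text{and}\qquad\gamma(\pi_1)\le3\gamma_0^{3/2}.$$

*Proof.* We describe each transition by the model selected just after it. Put $v(t)=G_{t+1}x(t)-\ell(t)$. By (4),

$$x(t+1)=(I-G_{t+1})x(t)-LG_t^{-1}x(t)+v(t).$$

Lemma 1 therefore applies with $F_t=G_{t+1}$ and $\kappa=1$. By (2),

$$\|x\|^2+\|u\|^2=y^\top(G_t^2+L)y\le y^\top G_ty=\|x\|_{G_t^{-1}}^2 .$$

It remains to show that $\sum_{t\le T}v_i(t)^2\le\sum_{t\le T}w_i(t)^2$ at each node.

For $\pi_1$, the value $g_i(t+1)$ minimises $|\ell_i(t)-\delta x_i(t)|$ over $\mathbf D_i$, so $|v_i(t)|\le|w_i(t)|$.

For $\pi_{\rm LS}$, let $R_i^*(t)=\min_{\delta\in\mathbf D_i}R_i(t,\delta)$. Then

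$$R_i^*(t+1)=R_i\big(t,g_i(t+1)\big)+v_i(t)^2\ge R_i^*(t)+v_i(t)^2 .$$

Hence $\sum_{t\le T}v_i(t)^2\le R_i^*(T+1)\le R_i(T+1,\delta_i)=\sum_{t\le T}w_i(t)^2$. ∎

To benefit from slower adaptation, we also need a one-step estimate for a fixed, mismatched gain.

**Lemma 2.** *Let $D,G\in\mathcal D$ and $k\ge1$ satisfy $G\preceq kD$ and $D-G\preceq(1-1/k)I$. Put $y=G^{-1}x$, $u=-B^\top y$ and $x^+=(I-D)x+Bu+w$. Then*

$$\|x\|^2+\|u\|^2\le2k^2\big(\|x\|^2_{G^{-1}}-\|x^+\|^2_{G^{-1}}\big)+4k^3\gamma_0^2\|w\|^2 .$$

*Proof.* Let $\alpha=1/k$ and $M=DG+L$. By (2) and (3),

$$\sigma^2I\preceq M\preceq G(I+D-G)\preceq(2-\alpha)G,$$

so $MG^{-1}M\preceq(2-\alpha)M$. With $z=M^{-1}w$ we have $x^+=Gy-M(y-z)$. Therefore

$$
\begin{aligned}
\|x^+\|^2_{G^{-1}}-\|x\|^2_{G^{-1}}
&\le-2y^\top M(y-z)+(2-\alpha)\|y-z\|_M^2\\
&=-\alpha\|y\|_M^2-2(1-\alpha)y^\top Mz+(2-\alpha)\|z\|_M^2\\
&\le-\tfrac\alpha2\|y\|_M^2+\tfrac2\alpha\|z\|_M^2 .
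\end{aligned}
$$

The last step uses Young's inequality and $2(1-\alpha)^2/\alpha+2-\alpha\le2/\alpha$. The lemma follows because $\|z\|_M^2\le\gamma_0^2\|w\|^2$ and $\|x\|^2+\|u\|^2=y^\top(G^2+L)y\le k\|y\|_M^2$. ∎

**Theorem 4.** *Suppose that Assumption 1 holds and that $\max\mathbf D_i\le\kappa\min\mathbf D_i$ at every node. For every $\tau\ge1$, the distributed policy $\pi_\tau$ has coincidence time at most $\tau$ and satisfies*

$$\gamma(\pi_\tau)^2\le4\kappa^3\gamma_0^2+18\kappa^{7/2}\,\frac{\gamma_0^3}{\tau}.$$

*Proof.* The coincidence time was checked in §3.1. Lemma 2 applies at every step with $k=\kappa$, because $g_i\le\kappa\delta_i$ and $\delta_i-g_i\le\delta_i(1-1/\kappa)$.

Let $S_t=\|x(t)\|^2_{G_t^{-1}}$. The rate limit gives

$$\frac1{g_i(t)}-\frac1{g_i(t-1)}\le\frac{\kappa-1}{\tau}\cdot\frac1{g_i(t)} .$$

Since $S_0=0$, it follows that

$$\sum_{t=0}^T\big(S_t-\|x(t+1)\|^2_{G_t^{-1}}\big)\le\sum_{t=1}^T\big(S_t-\|x(t)\|^2_{G_{t-1}^{-1}}\big)\le\frac\kappa\tau\sum_{t=0}^TS_t .$$

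Lemma 1 with $F_t=D$ and $v=w$ gives $\sum_{t\le T}S_t\le9\sqrt\kappa\,\gamma_0^3\sum_{t\le T}\|w(t)\|^2$. Summing Lemma 2 over $t$ completes the proof. ∎

**Remarks:** For fixed $\mathbf d$ and $\kappa\ge2$, Theorems 2 and 4 show that the best worst-case gain with coincidence time $\tau$ is of order $\gamma_0+\gamma_0^{3/2}/\sqrt\tau$, uniformly in $N$. In that class, a coincidence time of order $\gamma_0$ is necessary and sufficient to guarantee a gain of order $\gamma_0$. For $\tau=1$, Theorem 3 removes the dependence on $\kappa$.

Consistency cannot be dropped from Theorem 1. On the same networks, the frozen supervisor $G_t\equiv D_0$ has gain below $6\gamma_0$, by Lemma 2 with $k=2$.

## 4 An Example of Perpetual Switching

### 4.1 Example Setup

Take two nodes joined by an edge, with $\mathbf D_1=\mathbf D_2=\{\epsilon,2\epsilon\}$, $b^2=\epsilon/4$ and $0<\epsilon\le1/100$. Then $\gamma_0=1/\epsilon$, and zero control attains this gain. Let the true plant be $D=\epsilon I$. We have $R_i(t,\epsilon)-R_i(t,2\epsilon)=2\epsilon\Lambda_i(t)$, where

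$$\Lambda_i(t)=\sum_{s<t}x_i(s)\big(\ell_i(s)-\tfrac32\epsilon x_i(s)\big).$$

So $\pi_{\rm LS}$ selects $2\epsilon$ when $\Lambda_i>0$ and $\epsilon$ when $\Lambda_i<0$.

### 4.2 Results & Discussion

**Proposition 1.** *On this network, there is a bounded disturbance under which the least-squares estimate of node 1 alternates between its two candidates for all $t\ge2$. Moreover, $\gamma(\pi_{\rm LS})\ge\gamma_0^{3/2}/30$.*

*Proof.* Let $w(0)=(1/2,1/2)$. Put $\nu_1=\epsilon/64$ and $\nu_t=2(-1)^{t+1}\nu_1$ for $t\ge2$. For $t\ge1$, choose $w=\epsilon x-\ell$ with

$$\ell_1(t)=\tfrac32\epsilon x_1(t)+\frac{\nu_t}{x_1(t)},\qquad\ell_2(t)=-\ell_1(t).$$

Then $x_1+x_2=1$ for $t\ge1$. We show by induction that $x_1\in[1/4,3/4]$. On this interval $\ell_1/x_1\in[\epsilon,2\epsilon]$. With $p_i=b^2/g_i\in\{1/8,1/4\}$,

$$x_1(t+1)=(1-\ell_1/x_1-p_1-p_2)\,x_1+p_2\in\Big[\frac9{32}-\frac\epsilon2,\ \frac{23}{32}\Big].$$

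This closes the induction. It also follows that $|w_1|\le\epsilon$ and $|w_2|\le2\epsilon$ for $t\ge1$.

For $t\ge2$ we have $\Lambda_1(t)=(-1)^t\nu_1$ and $\Lambda_2(t)<0$. So node 1 alternates while node 2 keeps $g_2=\epsilon$. The flow $\phi_t=b^2(y_1-y_2)$ equals $(3x_1-2)/8$ at even times and $(2x_1-1)/4$ at odd times. For even $t\ge2$, the relation $x_1(t+1)=x_1(t)-\phi_t-\ell_1(t)$ becomes

$$2\phi_{t+1}-\tfrac53\phi_t=\tfrac16-\ell_1(t)\ge0.15 .$$

By Cauchy–Schwarz, $\phi_t^2+\phi_{t+1}^2\ge1/320$. Since $\|u\|^2=4\phi^2/\epsilon$, each pair of steps has control energy at least $1/(80\epsilon)$ and disturbance energy at most $10\epsilon^2$. Letting $T\to\infty$ gives $\gamma(\pi_{\rm LS})^2\ge1/(800\epsilon^3)$. ∎

The least-squares controller can thus be worse than zero control by an arbitrarily large factor. It was remarked in [1] that other choices of matrices in the inequalities of [4] would give different bounds. Proposition 1 concerns the true gain, so no valid certificate for this controller can have a worst-case exponent below $3/2$.

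## 5 Conclusion

Under the local coupling condition, the worst-case gain of the distributed least-squares controller is of order $\gamma_0^{3/2}$, with constants independent of the network. No consistent supervisor built on the same local laws has a better exponent. For general deterministic controllers, the worst-case trade-off between gain and coincidence time is now determined up to constants when degrees and ratios of candidate rates are bounded. We do not know whether the dependence on $\kappa$ can be removed from that trade-off uniformly in $\tau$.

## Appendix

### Evaluation of the Cubic Condition in [1]

Theorem 2 of the arXiv version of [1] accepts any $\gamma$ with

$$f_1\gamma^6+f_2\gamma^4+f_3\gamma^2+f_4\ge0,$$

where the coefficients depend only on the largest and smallest candidate values of $a_i$. Take two nodes with $b=0.05$ and $a_i\in\{0.5,0.99\}$, so that Assumption 1 holds. The printed formulas give

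$$f_1\approx3.001\cdot10^{-4},\qquad f_2\approx0.120,\qquad f_3\approx-350.0,\qquad f_4=-10^4 .$$

At $\gamma=40$, the left side exceeds $9\cdot10^5$, so this value is accepted. However, the total content of the two nodes is unaffected by control. When both leak rates are $0.01$, the disturbance $w\equiv\mathbf 1$ shows that every policy has network gain at least $\gamma_0=100$.
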